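# How Many Pairs Is a Group Worth? Minimax Rates for Online Preference Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online IPO learns the Nash equilibrium of a regularised preference game by drawing two generations per prompt and comparing them. A group of $K$ generations offers $K(K-1)/2$ comparisons, and we determine how much these are worth. Consider a smooth $d$-dimensional policy class containing the equilibrium, a regularisation strength $\tau\le1$, and a large number $n$ of prompts. Up to universal constants, the minimax KL error is

$$\frac{d}{\tau^2nK_{\rm eff}},\qquad K_{\rm eff}=\min\{K^2,\ K^{3/2}/\tau\}.$$

A group is therefore worth about $K_{\rm eff}$ independent pairs. In the worst case, applying the IPO loss to every pair in the group recovers only the value of about $K$ pairs. We attain the optimal rate with Chained IPO, a policy gradient whose weights solve one triangular system in the table of comparisons. The lower bound holds for every adaptive choice of generations, even when preference probabilities are observed exactly.

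## 1. Introduction

Human preferences need not come from a reward function. Munos et al. (2023) therefore proposed aligning a language model to the Nash equilibrium of a regularised two-player game. Calandriello et al. (2024) showed that the IPO loss of Azar et al. (2023), applied to pairs drawn from the current policy, has the same expected update as self-play in this game. They also suggested that its contrastive form uses data better, since both generations receive a gradient, and they compared the variances of two estimators based on one pair.

This raises a broader question: how much can be learnt by reusing each generation in many comparisons? A preference model can compare every pair in a group of $K$ generations. Models based on embeddings do so with only $K$ forward passes (Zhang et al., 2024). One might expect the error to fall like $1/K$, because there are $K$ independent samples. One might also hope for $1/K^2$, because there are about $K^2$ comparisons.

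For large groups, neither guess is right. Our contributions are as follows. First, we show that Online IPO on all pairs has worst-case error of order $1/K$, so that larger groups gain it nothing per generation. Second, we introduce *Chained IPO*, whose error falls like $K^{-2}$ until $K\approx\tau^{-2}$ and like $K^{-3/2}$ afterwards. Finally, we prove that both regimes are optimal among all learners. To our knowledge, the dependence of the minimax risk on the group size has not been determined before.

## 2. Background

### 2.1 Preference optimisation with groups

**Preferences.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite but arbitrarily large. Prompts have distribution $\rho$, and $\pi^{\rm ref}$ is a reference policy with full support. Preferences satisfy $p(y\succ y'|x)+p(y'\succ y|x)=1$. We usually suppress $x$. KL divergences between policies are averaged over $x\sim\rho$.

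The regularised game has payoff

$$D(\pi,\pi')=\mathbb E_x[p(\pi\succ\pi')]-\tfrac12-\tau\,\mathrm{KL}(\pi\|\pi^{\rm ref})+\tau\,\mathrm{KL}(\pi'\|\pi^{\rm ref}).$$

It has a unique Nash equilibrium $\pi^*$ (Munos et al., 2023), characterised at each prompt by

$$\pi^*(y)\propto\pi^{\rm ref}(y)\exp\big(p(y\succ\pi^*)/\tau\big).\tag{1}$$

**Data model.** In each of $n$ rounds, the learner receives an independent prompt and selects responses $y_1,\dots,y_K$ in any way it likes. It observes a table $(P_{ij})$ with $P_{ji}=1-P_{ij}$. The table is *exact* if $P_{ij}=p(y_i\succ y_j)$. It is *sampled* if its entries above the diagonal are conditionally independent Bernoulli variables with these means. All our results hold for both kinds.

**Policies.** Write $u_\theta=\log(\pi_\theta/\pi^{\rm ref})$. A class $\{\pi_\theta:\theta\in\Theta\}$ is *$L$-regular* if:

- $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $L$;
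- $u_\theta$ and its partial derivatives in $\theta$ up to order three are continuous and bounded by $L$;
- $\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\ge\|\theta-\theta'\|^2/L$ on $\Theta$.

A preference function is *realisable* if $\pi^*=\pi_{\theta^*}$ for some $\theta^*$ at distance at least $1/L$ from the boundary of $\Theta$. No other structure is imposed on $p$. The minimax risk is

$$R_n(K)=\sup_{\text{setting}}\ \inf_{\text{learner}}\ \sup_{p\text{ realisable}}\ \mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi).$$

A setting consists of $\mathcal X,\mathcal Y,\rho,\pi^{\rm ref}$ and an $L$-regular class of dimension $d$. The output $\hat\pi$ may be any policy.

### 2.2 Online IPO

Define the score and the residual kernel by

$$\phi_\theta=\nabla_\theta\log\pi_\theta,\qquad B_\theta(y,y')=p(y\succ y')-\tfrac12-\tau\big(u_\theta(y)-u_\theta(y')\big).$$

Let $\hat B_{ij}$ be $B_\theta(y_i,y_j)$ with $P_{ij}$ in place of the preference probability. For a pair drawn from $\pi_\theta$, the negative gradient of the IPO loss is proportional to $(\phi_\theta(y_1)-\phi_\theta(y_2))\hat B_{12}$ (Calandriello et al., 2024). Averaging over all pairs in a group gives

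$$g^{\rm IPO}_\theta=\frac1{K(K-1)}\sum_{i\ne j}\phi_\theta(y_i)\hat B_{ij}.\tag{2}$$

At each prompt, we view $B_\theta$ as the skew-adjoint operator

$$(B_\theta f)(y)=\mathbb E_{y'\sim\pi_\theta}[B_\theta(y,y')f(y')]$$

on $L^2(\pi_\theta)$, whose inner product we denote by $\langle\cdot,\cdot\rangle$. The function $r_\theta=B_\theta1$ is the self-play advantage.

We omit the subscript when $\theta=\theta^*$. Equation (1) gives $\tau(u(y)-u(y'))=p(y\succ\pi^*)-p(y'\succ\pi^*)$. Since also $p(\pi^*\succ\pi^*)=\frac12$ and the score has mean zero,

$$r=0,\qquad \nabla_\theta r_\theta\big|_{\theta^*}=(B-\tau)\phi,\qquad |B(y,y')|\le\tfrac32,\qquad|\hat B_{ij}|\le\tfrac32.\tag{3}$$

### 2.3 The error of an update

Let $g_\theta$ be an update computed from one prompt, $K$ independent draws from $\pi_\theta$, and their table. Suppose its mean $m(\theta)$ vanishes at $\theta^*$. Set

$$F=\mathbb E[\phi\phi^\top],\qquad V=\mathbb E[gg^\top],\qquad J=-\nabla m(\theta^*),\qquad \Sigma=J^{-1}VJ^{-\top}.$$

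The matrix $\Sigma$ is the usual asymptotic covariance of averaged stochastic approximation (Polyak & Juditsky, 1992). We use the following uniform guarantee, proved in Appendix B.1 by a standard Newton-step argument.

**Lemma 2.1.** *Suppose that $g_\theta$ is a fixed polynomial in the $\hat B_{ij}$ and the scores $\phi_\theta(y_i)$. Suppose also that, for some $a=a(K,\tau)>0$, every realisable $p$ satisfies $m(\theta^*)=0$ and $v^\top Jv\ge a\,v^\top Fv$ for all $v$. Then a pilot estimate followed by two Newton steps with $g$ achieves*

$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)=\frac{\operatorname{tr}(F\Sigma)}{2\lfloor n/3\rfloor}+O\big((\log n/n)^{3/2}\big).$$

*The implied constant depends only on $d,K,\tau,L$ and the polynomial.*

For invertible $J$, we bound $\Sigma$ through the implication

$$(v^\top Vv)(v^\top Fv)\le\kappa\,(v^\top Jv)^2\ \text{ for all }v\quad\Longrightarrow\quad\Sigma\preceq\kappa F^{-1}.\tag{4}$$

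Indeed, Cauchy–Schwarz gives $(v^\top Jv)^2\le(v^\top JF^{-1}J^\top v)(v^\top Fv)$, so the hypothesis yields $V\preceq\kappa JF^{-1}J^\top$.

## 3. Comparative discussion of group updates

**Using every pair.** The update (2) involves all the comparisons. Its worst-case error nevertheless has the same order as that of $K/2$ disjoint pairs. The proof is in Appendix B.2.

**Proposition 3.1.** *The update (2) always satisfies $\Sigma\preceq\frac4{\tau^2K}F^{-1}$. For every $d$, there is a realisable game with three responses in which $\Sigma\succeq\frac1{32\tau^2K}F^{-1}$ for all $K\ge2$.*

**Where the noise comes from.** Suppose a group in rock-paper-scissors happens to contain too many rocks. Every paper then appears to have an advantage. Averaging over comparisons does not remove this error, because all the comparisons share the same opponents.

**The best possible rate.** The table itself carries information about such imbalances. Our main result determines how much can be gained from it.

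**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Let $d\ge1$, $K\ge2$, $0<\tau\le1$ and $L\ge11d$. For all $n\ge n_0(d,K,\tau,L)$,*

$$\frac{c\,d}{\tau^2nK_{\rm eff}}\le R_n(K)\le\frac{C\,d}{\tau^2nK_{\rm eff}},\qquad K_{\rm eff}=\min\{K^2,K^{3/2}/\tau\}.$$

| Method | Worst-case KL error | Pairs per group |
|---|---|---|
| Online IPO on all pairs | $d/(\tau^2nK)$ | $K$ |
| Chained IPO, $K\le\tau^{-2}$ (optimal) | $d/(\tau^2nK^2)$ | $K^2$ |
| Chained IPO, $K\ge\tau^{-2}$ (optimal) | $d/(\tau nK^{3/2})$ | $K^{3/2}/\tau$ |

*Table 1. Errors and equivalent numbers of independent pairs, up to constants.*

In particular, the Online IPO update has the optimal rate when $K=2$. For larger groups it loses a factor of order $\min\{K,\sqrt K/\tau\}$. Section 4 proves the upper bound of Theorem 3.2, and Section 5 proves the lower bound.

## 4. Chained IPO

### 4.1 Algorithm

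Put $N=K+1$ and $\eta=1/(4\sqrt N)$. Draw $y_1,\dots,y_K$ independently from $\pi_\theta$. Compute weights in the order $k=K,\dots,1$, and form the update:

$$w_k=1+\eta\sum_{j>k}\hat B_{kj}w_j,\qquad g_\theta=\sum_{k=1}^Kk\,w_k\,\nabla_\theta\log\pi_\theta(y_k).\tag{5}$$

Each response is scored against the later responses, which have already been reweighted by their own results. The recursion can be read as a short run of self-play inside the group.

The update is the gradient of a weighted log-likelihood, with the weights held fixed. Computing the weights takes $O(K^2)$ scalar operations. The constant term $1$ contributes nothing to the score average by itself, but it cancels noise in the other terms.

### 4.2 Analysis

The expected update is described by two polynomials:

$$h(z)=\sum_{k=1}^Kk(1+z)^{K-k}=\frac{(1+z)^N-1-Nz}{z^2},\qquad q(z)=\frac{h(z)-h(0)}z.$$

For $v\in\mathbb R^d$, write $\phi_v=v^\top\phi$ and $F_v=v^\top Fv$.

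**Proposition 4.1.** *Chained IPO has mean $m(\theta)=\eta\,\mathbb E_x\langle\phi_\theta,q(\eta B_\theta)r_\theta\rangle$. Hence $m(\theta^*)=0$ for every $K$, and*

$$v^\top Jv=\mathbb E_x\big\langle\phi_v,\ \big[\tau\eta\,q(\eta B)+h(0)-h(\eta B)\big]\phi_v\big\rangle.\tag{6}$$

*Proof.* Fix the prompt and let $W_k(y)=\mathbb E[w_k\mid y_k=y]$. The weight $w_j$ depends only on $y_j,\dots,y_K$ and the table entries among them. Therefore

$$W_k=1+\eta\sum_{j>k}B_\theta W_j,$$

which gives $W_k=(1+\eta B_\theta)^{K-k}1$. The conditional mean of (5) is thus $\langle\phi_\theta,h(\eta B_\theta)1\rangle$. Since $\langle\phi_\theta,1\rangle=0$, this is the stated expression.

At $\theta^*$ we have $r=0$, so only the derivative of $r_\theta$ contributes to $J$. Equation (3) and the identity $zq(z)=h(z)-h(0)$ now give (6). ∎

We next decompose the score according to how strongly $B$ acts on it. By (3), the eigenvalues of $\eta B$ have the form $i\omega$ with $|\omega|\le3/(8\sqrt N)$. Consequently,

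$$|1\pm i\omega|^k\le e^{9/128}<1.08\qquad(0\le k\le N).\tag{7}$$

Let $\nu_x$ be the spectral measure of $\phi_v$ at prompt $x$. Its mass at $\omega$ is the squared norm of the projection of $\phi_v$ onto the eigenspace for $i\omega$. The average $\nu=\mathbb E_x\nu_x$ has total mass $F_v$. Define

$$\ell(\omega)=\begin{cases}1,&N|\omega|\le4,\\ 4/(N\omega)^2,&N|\omega|>4,\end{cases}\qquad S=\int\ell\,d\nu\le F_v,\qquad\gamma=\tau\eta N=\frac{\tau\sqrt N}4.$$

Thus $S$ measures the part of the score on which $B$ acts weakly. The next two lemmas are proved in Appendices B.3 and B.4.

**Lemma 4.2 (noise).** $\ v^\top Vv\le2N^3S$.

**Lemma 4.3 (drift).** $\ v^\top Jv\ge\frac{N^2}{135}\big(\gamma S+F_v-S\big)$.

The noise is controlled by $S$ alone. The drift towards the equilibrium has two sources: regularisation supplies $\gamma S$, and the residual game supplies $F_v-S$. Balancing these terms gives the rate.

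**Theorem 4.4.** *For every $K\ge2$, $\tau>0$ and realisable $p$, Chained IPO satisfies*

$$\Sigma\preceq\frac{C}{\tau^2K_{\rm eff}}F^{-1},$$

*where $C$ is universal.*

*Proof.* Put $T=\gamma S+F_v-S$. If $\gamma\le1$, then $T\ge\gamma F_v$, so $T^2\ge\gamma^2SF_v$. If $\gamma\ge1$, then $T\ge\max\{\gamma S,F_v\}$, so $T^2\ge\gamma SF_v$. In both cases

$$v^\top Jv\ge\frac{N^2}{135}\min\{\gamma,1\}F_v,\tag{8}$$

so $J$ is invertible. The two lemmas give

$$(v^\top Vv)F_v\le\frac{2\cdot135^2}{N\min\{\gamma,\gamma^2\}}(v^\top Jv)^2.$$

Since $N\min\{\gamma,\gamma^2\}\ge\tau^2K_{\rm eff}/16$, the claim follows from (4). ∎

By Proposition 4.1 and (8), Lemma 2.1 applies to Chained IPO. This proves the upper bound in Theorem 3.2.

## 5. A matching lower bound

### 5.1 Construction

Take $d$ equally likely prompts and a uniform reference policy. Split the responses into two equal halves, indicated by $z(y)\in\{0,1\}$, and set

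$$\pi_\theta(y|x)\propto\exp(\theta_xz(y)),\qquad\theta\in[-1,1]^d.$$

This class is $11d$-regular, because the logistic function $\sigma$ satisfies $\sigma'/2\ge1/11$ on $[-1,1]$.

Responses with $z=0$ have type $0$. Responses with $z=1$ have a hidden type $t\in\{-1,+1\}$, whose mean at prompt $x$ is $\mu_x$. Type $t$ beats type $t'$ with average probability $\frac12+a_x(t,t')$, where $a_x$ is antisymmetric. We use two families, specified for $t,t'\in\{-1,+1\}$:

| | $a_x(t,0)$ | $a_x(t,t')$ | $\mu_x$ |
|---|---|---|---|
| Cyclic | $\alpha t$ | $-\alpha e^{-\theta_x}(t-t')$ | $\tau\theta_x/\alpha$ |
| Transitive | $\tau\theta_x$ | $0$ | $0$ |

The cyclic family is rock-paper-scissors of strength $\alpha$, in which the policy class cannot distinguish two of the moves.

In both families the equilibrium is $\pi_\theta$. To check this, put $\lambda=\sigma(\theta_x)$, so that $\lambda e^{-\theta_x}=1-\lambda$. In the cyclic family, the margin of type $t=\pm1$ against $\pi_\theta$ is

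$$(1-\lambda)\alpha t-\lambda\alpha e^{-\theta_x}(t-\mu_x)=(1-\lambda)\tau\theta_x.$$

The margin of type $0$ is $-\lambda\tau\theta_x$. The transitive family has the same two margins. Their difference is $\tau\theta_x$, which verifies (1).

### 5.2 Analysis

In the cyclic family, a group reveals $\theta_x$ in two ways. Its $K$ types carry information of order $K\tau^2/\alpha^2$, and its comparisons carry information of order $K^2\alpha^2$. At $\alpha^2\asymp\tau/\sqrt K$, both have order $\tau K^{3/2}$. In the transitive family, the comparisons carry information of order $\tau^2K^2$.

To use this calculation for exact tables, we build the randomness of the comparisons into the preference function itself, while keeping (1) exact. Appendix B.5 does this and proves the following.

**Theorem 5.1.** *Let $0<\tau\le1$, $K\ge2$ and $n\ge d/\tau^2$. For a sufficiently large response set of the above form, every learner has a realisable preference function on which*

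$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\ge\frac{c\,d}{\tau^2nK_{\rm eff}},$$

*where $c>0$ is universal. This holds with exact tables and adaptively chosen responses.*

A learner with exact tables can simulate sampled ones, so this completes the proof of Theorem 3.2.

## 6. Conclusion

For learning a regularised Nash policy, a group of $K$ generations is worth about $\min\{K^2,K^{3/2}/\tau\}$ independent pairs. Averaging the contrastive loss over the group can recover only about $K$ of them. Chaining the comparisons closes the gap.

The result has several limits. It assumes that the policy class contains the equilibrium at every prompt. Without this, the two updates may have different fixed points, and variation between prompts need not decrease with $K$. The upper bound is for large $n$ and uses a pilot estimate, so it does not establish global convergence of plain gradient training. The comparison concerns worst cases, and our constants are large. We have not run experiments and make no claim of improvement at currently used group sizes.

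# Appendices

## A. Related work

**Self-play with groups.** The closest starting point is the two-sample variance comparison in Appendix D of Calandriello et al. (2024), where the kernel $B_\theta$ appears. Swamy et al. (2024) and Wu et al. (2024) score a generation by its win rate against several others. Han et al. (2026) and arXiv:2612.48333 study which comparisons, or how many, should be collected. Here the whole table is available, and the limited resource is the number of generations behind it.

**Statistical guarantees.** Ye et al. (2024) analyse learning with a class of general preference models. Zhang et al. (2026) obtain fast rates in the sample size for offline KL-regularised games. Zhu et al. (2023) study groups under the Plackett–Luce model. We parametrise only the policy and determine the dependence on the group size.

**Techniques.** The projection argument for Proposition 3.1 is due to Hoeffding (1948). Running self-play with one sampled column per step goes back to Grigoriadis and Khachiyan (1995), and (5) can be viewed as a linear, importance-weighted version of that idea. Oates et al. (2017) use kernels with zero-mean columns as control variates to beat the Monte Carlo rate. The kernel $B$ plays a similar role here, although it is skew-symmetric and its columns are centred only at equilibrium. We also use one-step estimation (van der Vaart, 1998) and Assouad's method (Tsybakov, 2009).

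## B. Proofs

### B.1 Proof of Lemma 2.1

Use three batches of $n'=\lfloor n/3\rfloor$ rounds, and put $\epsilon=\sqrt{\log n/n}$. All implied constants have the dependence stated in the lemma.

**Pilot estimate.** In the first batch, sample from $\pi^{\rm ref}$. The quantity

$$e^{u_\theta(y_1)+u_{\theta'}(y_2)}\big(P_{12}-\tfrac12-\tau u_\theta(y_1)+\tau u_{\theta'}(y_2)\big)$$

is unbiased for $D(\pi_\theta,\pi_{\theta'})$. It is bounded and Lipschitz in $(\theta,\theta')$. By Hoeffding's inequality on a net of $\Theta^2$, its batch average $\hat D$ has uniform error $O(\epsilon)$ with probability $1-O(n^{-2})$.

Let $\theta_0$ maximise $\min_{\theta'}\hat D(\theta,\theta')$. Equation (1) implies

$$D(\pi,\pi^*)=-D(\pi^*,\pi)=-\tau\,\mathrm{KL}(\pi\|\pi^*).$$

On the event above,

$$-\tau\,\mathrm{KL}(\pi_{\theta_0}\|\pi^*)\ge\min_{\theta'}\hat D(\theta_0,\theta')-O(\epsilon)\ge\min_{\theta'}\hat D(\theta^*,\theta')-O(\epsilon)\ge-O(\epsilon).$$

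Regularity then gives $\|\theta_0-\theta^*\|=O(\sqrt\epsilon)$.

**Newton steps.** For $j=0,1$, draw a fresh batch from $\pi_{\theta_j}$. Let $\bar g_j$ be the batch average of $g_{\theta_j}$. Let $\hat J_j$ be the batch average, at $\theta=\theta_j$, of

$$-\nabla_\theta g_\theta-g_\theta\sum_{k=1}^K\phi_\theta(y_k)^\top.$$

This is unbiased for $-\nabla m(\theta_j)$. Define $\theta_{j+1}$ as the projection of $\theta_j+\hat J_j^{-1}\bar g_j$ onto $\Theta$, leaving the parameter unchanged if $\hat J_j$ is singular. Output $\pi_{\theta_2}$.

All summands are bounded, so these averages are within $O(\epsilon)$ of their conditional means with probability $1-O(n^{-2})$. Regularity implies that $m$ has bounded second derivatives and that the covariance of $g_\theta$ is Lipschitz in $\theta$. It also gives $F\succeq2I/L$, and hence $\|J^{-1}\|=O(1)$.

Write $e_j=\theta_j-\theta^*$ and $\chi_j=\bar g_j-m(\theta_j)$. On the intersection of the events above,

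$$m(\theta_j)=-Je_j+O(\|e_j\|^2),\qquad\hat J_j=J+O(\|e_j\|+\epsilon).$$

For large $n$, the inverses exist and the projections are inactive. Therefore

$$e_{j+1}=J^{-1}\chi_j+O\big((\|e_j\|+\epsilon)^2\big).$$

It follows that $e_1=O(\epsilon)$ and $e_2=J^{-1}\chi_1+O(\epsilon^2)$. Taylor expansion gives

$$\mathrm{KL}(\pi^*\|\pi_{\theta_2})=\tfrac12\chi_1^\top J^{-\top}FJ^{-1}\chi_1+O(\epsilon^3).$$

Finally, $\mathbb E[\chi_1\chi_1^\top]=(V+O(\epsilon))/n'$. Both the KL divergence and the quadratic form are bounded, so the exceptional event contributes $O(n^{-2})$. Taking expectations proves the lemma. ∎

### B.2 Proof of Proposition 3.1

The mean of (2) is $\mathbb E_x\langle\phi_\theta,r_\theta\rangle$. By (3),

$$J=\tau F-\mathbb E[\phi(B\phi)^\top].$$

Skew-adjointness gives $v^\top Jv=\tau v^\top Fv$.

At equilibrium, the update averages the terms $\frac12(\phi(y_i)-\phi(y_j))\hat B_{ij}$. Each has mean zero given the prompt, and second moment at most $\frac98F$. The update is an average, over orderings of the group, of means over $\lfloor K/2\rfloor$ disjoint pairs. Jensen's inequality yields

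$$V\preceq\frac{9F}{8\lfloor K/2\rfloor}\preceq\frac{4F}K.$$

The upper bound follows from (4).

For the lower bound, note that $\mathbb E[g\mid x,y_i]=-(B\phi)(y_i)/K$. Given $x$, these $K$ projections are centred and independent. Hence

$$V\succeq\frac1K\mathbb E[(B\phi)(B\phi)^\top].$$

Take $d$ equally likely prompts and responses $0,+1,-1$, with reference probabilities $\frac12,\frac14,\frac14$. Set

$$p(+1\succ0)=p(0\succ-1)=\tfrac34,\qquad p(-1\succ+1)=1.$$

Use the class $\pi_\theta(y|x)\propto\pi^{\rm ref}(y)e^{\theta_x|y|}$ on $[-1,1]^d$. Every response has win rate $\frac12$ against the reference, so $\theta^*=0$.

At prompt $x$, only coordinate $x$ of the score is nonzero, and it equals $|y|-\frac12$. The same coordinate of $B\phi$ equals $-y/8$. Thus $F=I/(4d)$, $J=\tau F$ and $V\succeq I/(128dK)$, which proves the claim. ∎

### B.3 Proof of Lemma 4.2

Fix the prompt and put $S_x=\int\ell\,d\nu_x$.

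**A martingale representation.** Let $U$ be the strictly upper triangular part of $\hat B$, so that $w=(I-\eta U)^{-1}\mathbf 1$. Transposing this system gives

$$v^\top g=\sum_{k=1}^K\psi_k,\qquad\psi_k=k\phi_v(y_k)+\eta\sum_{j<k}\hat B_{jk}\psi_j.$$

Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$ and the table entries among them. Define the $\mathcal F_{k-1}$-measurable function

$$\Psi_k(y)=k\phi_v(y)-\eta\sum_{j<k}B(y,y_j)\psi_j.$$

Then $\psi_k=\Psi_k(y_k)+\zeta_k$, where

$$\zeta_k=\eta\sum_{j<k}\big(\hat B_{jk}-B(y_j,y_k)\big)\psi_j.$$

Put $M=\max_k\mathbb E\psi_k^2$, which is finite. Given $\mathcal F_{k-1}$ and $y_k$, the label errors in $\zeta_k$ are independent and centred, with variance at most $\frac14$. Therefore

$$\mathbb E\psi_k^2\le\mathbb E\|\Psi_k\|^2+\tfrac14\eta^2KM.\tag{9}$$

The score has mean zero, and so does every column of $B$, because $r=0$. Thus $\langle\Psi_k,1\rangle=0$, and the $\psi_k$ are martingale differences. In particular, $\mathbb E(v^\top g)^2\le KM$.

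**Bounding the increments.** We have $\Psi_1=\phi_v$ and

$$\Psi_{k+1}=(1-\eta B)\Psi_k+\phi_v-\eta\xi_k,\qquad\xi_k=B(\cdot,y_k)\psi_k-B\Psi_k.$$

The $\xi_k$ are martingale differences in $L^2(\pi^*)$, with $\mathbb E\|\xi_k\|^2\le\frac94M$. Solving the recursion gives

$$\Psi_k=\sum_{l=0}^{k-1}(1-\eta B)^l\phi_v-\eta\sum_{j<k}(1-\eta B)^{k-1-j}\xi_j.$$

By (7) and the formula for a geometric sum,

$$\Big|\sum_{l=0}^{k-1}(1-i\omega)^l\Big|^2\le\min\{1.08N,\ 2.08/|\omega|\}^2\le1.17N^2\ell(\omega).$$

The martingale terms are orthogonal, and each power of $1-\eta B$ above has squared norm at most $1.17$. Combining these facts with (9),

$$M\le1.17N^2S_x+\eta^2K\big(1.17\cdot\tfrac94+\tfrac14\big)M\le1.17N^2S_x+\tfrac15M.$$

Hence $M\le2N^2S_x$. Multiplying by $K$ and averaging over prompts proves the lemma. ∎

### B.4 Proof of Lemma 4.3

Taking real parts in (6),

$$v^\top Jv=\int\big[\tau\eta\operatorname{Re}q(i\omega)+h(0)-\operatorname{Re}h(i\omega)\big]\,d\nu(\omega).$$

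**Case $N|\omega|\le4$.** The binomial expansion gives

$$\operatorname{Re}q(i\omega)=\binom N3-\binom N5\omega^2+\cdots,$$

$$h(0)-\operatorname{Re}h(i\omega)=\binom N4\omega^2-\binom N6\omega^4+\cdots.$$

In each alternating sum, the magnitude of every term is at most $N^2\omega^2/20\le\frac45$ times that of the previous one. The second sum is therefore nonnegative. Since $N\ge3$, the first is at least $\frac15\binom N3\ge N^3/135$.

**Case $N|\omega|>4$.** The closed forms and (7) give

$$\operatorname{Re}q(i\omega)=\frac{N\omega-\operatorname{Im}(1+i\omega)^N}{\omega^3}\ge\frac{0.73N}{\omega^2}\ge\frac{N^3\ell(\omega)}{135},$$

$$h(0)-\operatorname{Re}h(i\omega)=\binom N2-\frac{1-\operatorname{Re}(1+i\omega)^N}{\omega^2}\ge\frac{N^2}3-\frac{2.08N^2}{16}\ge\frac{N^2}5.$$

Integrating both cases,

$$v^\top Jv\ge\frac{\tau\eta N^3}{135}S+\frac{N^2}5\,\nu(N|\omega|>4).$$

Since $S\ge\nu(N|\omega|\le4)$, we have $\nu(N|\omega|>4)\ge F_v-S$. The lemma follows. ∎

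### B.5 Proof of Theorem 5.1

**Parameters.** If $K\ge\tau^{-2}$, use the cyclic family with $\alpha^2=\tau/(100\sqrt K)$. Otherwise use the transitive family. Let

$$\Delta_0^2=\frac{d}{1600\,n\tau^2K_{\rm eff}},$$

and choose $\Delta\in[\Delta_0/2,\Delta_0]$. In the cyclic case, choose it so that $\tau\Delta/\alpha$ is rational. We restrict to $\theta\in\{-\Delta,\Delta\}^d$.

Our assumptions give $\Delta\le1/40$. In the cyclic case they also give $\alpha\le1/10$ and $(\tau\Delta/\alpha)^2\le d/(16nK)\le1/32$. Thus all the probabilities $\frac12+a_x(t,t')$ and $(1+\mu_x)/2$ lie in $[\frac15,\frac45]$.

**A finite realisable preference function.** Let $Q$ be a large odd integer. Represent $\mathbb Z_Q$ by the integers of absolute value at most $(Q-1)/2$. The intervals

$$I_b=\big[(b-\tfrac12)/Q,\ (b+\tfrac12)/Q\big],\qquad b\in\mathbb Z_Q,$$

tile $[-\frac12,\frac12]$ and satisfy $I_{-b}=-I_b$.

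At each prompt, give every response a record $(t,j,e)$. It consists of a type $t$, a name $j\in\{1,\dots,Q\}$ and a key $e\in\mathbb Z_Q^Q$. In each half of $\mathcal Y$, let the types have exactly the prescribed proportions, and let every name–key pair occur equally often within each type. This is possible for all our $\theta$ when the size $H$ of each half is suitably divisible. Assign the records by uniformly random permutations, independently across halves and prompts.

For responses with records $(t,j,e)$ and $(t',j',e')$, put $b=e(j')-e'(j)\in\mathbb Z_Q$ and define

$$p(y\succ y'|x)=Q\cdot\operatorname{length}\big(I_b\cap(-\infty,a_x(t,t')]\big).$$

Swapping the responses negates both $b$ and $a_x$, so the two preference probabilities sum to one. If $y$ is fixed and $y'$ is uniform among the responses of type $t'$, then $b$ is uniform. The average preference is then exactly $\frac12+a_x(t,t')$. By Section 5.1, every assignment of records therefore has equilibrium $\pi_\theta$.

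**Reduction to independent labels.** For each prompt and each half, list the records in the order in which the learner first uses the responses. At most $nK$ entries of each list are needed. As $H\to\infty$ with $Q$ fixed, these entries converge in total variation to independent records.

As $Q\to\infty$, all their names are distinct with probability tending to one. On that event, different pairs use disjoint key coordinates, so their values of $b$ are independent and uniform. Draw an independent uniform point from each $I_b$. The indicator that this point lies below $a_x(t,t')$ is Bernoulli with mean $\frac12+a_x(t,t')$. It equals the table entry except with probability at most $1/Q$.

By taking $Q$ and then $H$ large, we can thus make the observations arbitrarily close in total variation to those of the following experiment, uniformly over learners and over our $\theta$. Each new response receives an independent type. Each new pair of distinct responses receives an independent Bernoulli label, which is reused if the pair is queried again. We additionally reveal the types, which can only help the learner.

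**Information per round.** Let $\theta$ and $\theta'$ differ only in coordinate $x$. Only rounds with prompt $x$ contribute to the KL divergence between their transcripts. Each such round reveals at most $K$ new types and $K^2/2$ new labels.

For Bernoulli parameters in $[\frac15,\frac45]$, the KL divergence is at most seven times their squared difference. In the cyclic family, the type probabilities differ by $\tau\Delta/\alpha$, and the label probabilities differ by at most $4\alpha\sinh\Delta\le5\alpha\Delta$. By the chain rule, one round contributes at most

$$7\Big(\frac{K\tau^2}{\alpha^2}+\frac{25K^2\alpha^2}2\Big)\Delta^2\le800\,\tau K^{3/2}\Delta^2.$$

In the transitive family, it contributes at most $14\tau^2K^2\Delta^2$. In either case the contribution is at most $800\tau^2K_{\rm eff}\Delta^2$.

Prompt $x$ occurs $n/d$ times in expectation, so the total divergence is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. For large $Q$ and $H$, it is at most $\frac35$ in the original experiment.

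**From testing to estimation.** Draw $\theta$ uniformly from $\{-\Delta,\Delta\}^d$. Estimate the sign of $\theta_x$ by comparing $\hat\pi(z=1|x)$ with $\frac12$. By the total variation bound, this test errs with probability at least $\frac15$. On an error,

$$|\hat\pi(z=1|x)-\sigma(\theta_x)|\ge\sigma(\Delta)-\tfrac12\ge\Delta/5.$$

Applying Pinsker's inequality at each prompt gives

$$\mathbb E\,\mathrm{KL}(\pi_\theta\|\hat\pi)\ge\frac2d\sum_{x=1}^d\mathbb E\big(\hat\pi(z=1|x)-\sigma(\theta_x)\big)^2\ge\frac{2\Delta^2}{125}\ge\frac{c\,d}{\tau^2nK_{\rm eff}}.$$

The left side is an average over realisable preference functions, so at least one of them satisfies the bound. ∎
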